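# Exceptional sets for the interiority condition in generalized games on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Cubiotti and Yao proved that a generalized game in normed spaces has a Nash equilibrium under convexity, semicontinuity and coercivity assumptions, provided that the feasible set is closed and every constraint value has nonempty interior in the affine hull of the strategy set. We study the size of the sets on which this last condition may fail. For every arc in an infinite-dimensional Banach space, we construct a coercive two-person concave game with Hausdorff continuous constraints and no equilibrium, in which the condition fails only at one point for the first player and only on the arc for the second. Conversely, in Banach spaces the existence theorem survives if the condition fails, for each player, only within a closed set containing no nondegenerate continuum.

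**Keywords** Generalized game · Nash equilibrium · Lower semicontinuity · Exceptional set · Continuous selection

## 1 Introduction

Consider a set $I=\{1,\dots,N\}$ of $N\ge2$ players, with strategy sets $X_1,\dots,X_N$, and write

$$X:=\prod_{i\in I}X_i,\qquad X_{-i}:=\prod_{j\ne i}X_j,\qquad x=(x_{-i},x_i)\in X .$$

A *generalized game* assigns to player $i$ a utility $p_i:X\to\mathbb R$ and a constraint $F_i:X_{-i}\to2^{X_i}$. We put

$$\Delta:=\{x\in X: x_i\in F_i(x_{-i})\text{ for all }i\},\qquad P_i(x):=\{y\in X_i:p_i(x_{-i},y)>p_i(x)\}.$$

The points of $\Delta$ are *feasible*. A feasible point $x$ is a (generalized Nash) *equilibrium* if $F_i(x_{-i})\cap P_i(x)=\emptyset$ for every $i$.

We deal with games that satisfy the following assumptions.

- **(H1)** Each $X_i$ is a nonempty closed convex subset of a real Banach space $E_i$.
- **(H2)** Each $p_i$ is continuous, and quasiconcave in $x_i$.
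- **(H3)** Each $F_i$ is lower semicontinuous, with closed convex values.
- **(H4)** The set $\Delta$ is closed.
- **(H5)** There are compact sets $K_i^{(1)}\subseteq K_i^{(2)}\subseteq X_i$ such that every value of $F_i$ meets $K_i^{(1)}$, and for each $x\in\Delta\setminus\prod_jK_j^{(2)}$ there is $i$ with $F_i(x_{-i})\cap P_i(x)\cap K_i^{(1)}\neq\emptyset$.

Call $z\in X_{-i}$ *regular* for $F_i$ if $F_i$ is Hausdorff lower semicontinuous at $z$ and $F_i(z)$ has nonempty interior in $\operatorname{aff}(X_i)$. Cubiotti and Yao [7, Theorem 1.1] obtained an equilibrium when, in addition to (H1)–(H5), all points are regular, $p_i$ is concave in $x_i$, $K_i^{(1)}$ is finite-dimensional and $K_i^{(2)}$ is convex. Their normed spaces need not be complete.

Related results do without the interiority condition. The use of (H4) in place of upper semicontinuity goes back to Cubiotti [5], who worked in finite dimensions. Cotrina, Hantoute and Svensson [4] treat unbounded finite-dimensional strategy sets. Castellani and Giuli [1–3] obtain infinite-dimensional results in a compact setting, through selection theorems. These results do not cover (H5), under which the constraint values only have to *meet* a compact set.

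Constraint values often lose their interior on a small set, as when a radius or a budget vanishes. So one may ask on which sets regularity can be given up. As far as we know, this has not been studied. Our first result shows that a point for one player and an arc for the other are already too much.

**Theorem 1.1** *Let $E$ be an infinite-dimensional real Banach space, and let $\Gamma\subseteq E$ be an arc. There is a two-person generalized game with $X_1=E$ and $X_2=\mathbb R\times E$ which has no equilibrium, although:*

(i) *(H1)–(H5) hold, where $K_1^{(1)}=K_1^{(2)}=\overline{\operatorname{co}}\,\Gamma$ and $K_2^{(1)}=K_2^{(2)}$ is a segment;*

(ii) *each $p_i$ is concave in $x_i$;*

(iii) *$F_1$ and $F_2$ have bounded values and are continuous for the Hausdorff metric;*

(iv) *$F_1(x_2)$ has nonempty interior for all $x_2\ne0$, and $F_2(x_1)$ has nonempty interior for all $x_1\notin\Gamma$.*

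If $\Gamma$ is a segment, however short, this game satisfies every hypothesis of [7, Theorem 1.1] except the interiority condition.

Our second result shows that the arc cannot be replaced by a Cantor set. Throughout, a *continuum* is a compact connected set with more than one point.

**Theorem 1.2** *Assume (H1)–(H5). For each $i\in I$, let $S_i\subseteq X_{-i}$ be a closed set containing no continuum, and suppose that every point of $X_{-i}\setminus S_i$ is regular for $F_i$. Then the game has an equilibrium.*

In particular, $S_i$ may be any closed totally disconnected set, such as a closed set of zero one-dimensional Hausdorff measure. Theorem 1.2 is specific to games: if a constraint may depend on the player's own strategy, a single exceptional point can destroy existence (Sect. 5(b)).

The two theorems combine into the following characterization.

**Corollary 1.3** *Let $S_1,S_2$ be nonempty closed subsets of an infinite-dimensional real Hilbert space $H$. Assume that each of them contains an arc if it contains a continuum. The following are equivalent:*

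(a) *every two-person game with $X_1=X_2=H$ which satisfies (H1)–(H5), and in which all points outside $S_i$ are regular for $F_i$ $(i=1,2)$, has an equilibrium;*

(b) *neither $S_1$ nor $S_2$ contains an arc.*

Section 2 collects the tools. Theorem 1.1 is proved in Sect. 3, and Theorem 1.2 and Corollary 1.3 in Sect. 4. Section 5 gives two further examples and relates the results to the questions raised in [7].

## 2 Preliminaries

Products carry the maximum norm. Topological notions for subsets of $X$, $X_i$ and $X_{-i}$ are relative to these sets. For a subset $A$ of a metric space we write $[A]_r:=\{x:d(x,A)\le r\}$, with $d(x,\emptyset)=+\infty$. A *box* is a product $L=\prod_iL_i$ of nonempty compact convex sets $L_i\subseteq X_i$, and $L_{-i}:=\prod_{j\ne i}L_j$. A multifunction $\Phi$ is *Hausdorff lower semicontinuous* at $s$ if, for each $r>0$, one has $\Phi(s)\subseteq[\Phi(s')]_r$ for all $s'$ near $s$.

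We use the following classical facts (see [10]). In a Banach space, the closed convex hull of a compact set is compact, every nonempty closed convex set is a retract, and every continuous self-map of a nonempty compact convex set has a fixed point. Also, by a partition of unity, a convex-valued multifunction from a metric space into a normed space has a continuous selection as soon as it has one near each point.

**Proposition 2.1** (Michael [12]). *A lower semicontinuous multifunction from a metric space into a Banach space, with nonempty closed convex values, has a continuous selection through any prescribed point of its graph.*

**Proposition 2.2** (see [6, Proposition 2.5] or [7, Proposition 2.1]). *Let $V$ be an affine manifold in a normed space. Let $\Phi$ be a Hausdorff lower semicontinuous multifunction on a topological space whose values are nonempty closed convex subsets of $V$. If $y\in\operatorname{int}_V\Phi(s)$, then $y\in\operatorname{int}_V\Phi(s')$ for all $s'$ near $s$.*

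A compact metric space contains no continuum if and only if it has a base of clopen sets. This property is preserved by finite unions of compact sets (see [9, Chapter 1]).

**Lemma 2.3** *Let $Z$ be a compact subset of a metric space, containing no continuum. Let $Z_0\subseteq Z$ be closed, and let $\mathcal N$ be a family of open sets covering $Z_0$. Then $Z_0$ is covered by finitely many sets $Z_\alpha\subseteq Z$, each meeting $Z_0$, such that for some $r>0$ the sets $[Z_\alpha]_r$ are pairwise disjoint, each lies in a member of $\mathcal N$, and $[Z_\alpha]_r\cap Z=Z_\alpha$.*

*Proof* Cover $Z_0$ by finitely many clopen subsets of $Z$, each lying in a member of $\mathcal N$. Make them disjoint by taking differences, and discard those which miss $Z_0$. By compactness, every small $r$ works. □

The next lemma is where infinite dimension enters. It uses a bounded polygonal ray that leaves every compact set, an idea going back to Klee [11].

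**Lemma 2.4** *Let $A$ be a nonempty compact subset of an infinite-dimensional normed space $E$. There is a continuous $g:\,]0,+\infty[\,\times E\to E$ such that $\|g(t,w)\|\le t$ and*

$$d\big(w-u\,g(t,w),\,A\big)\ge \frac{ut}{8}\qquad\text{whenever } u\ge \frac t8. \tag{1}$$

*Proof* Choose unit vectors $v_0,v_1,\dots$ such that $v_n$ is at distance $1$ from $\operatorname{span}\{v_m:m<n\}$. For integers $n\ge0$ and $\lambda\in[0,1]$, put

$$\nu(n+\lambda):=(1-\lambda)v_n+\lambda v_{n+1}.$$

The distance of this vector from $\operatorname{span}\{v_m:m<n\}$ is at least $\max\{\lambda,1-2\lambda\}\ge1/3$. Hence $\|\nu(\tau)-\nu(\tau')\|\ge1/3$ when $|\tau-\tau'|\ge2$. Since $2/7<1/3$, every compact set $Q$ satisfies $d(\nu(\tau),Q)\ge1/7$ for all large $\tau$.

Given $(t_0,w_0)$, apply this to

$$Q:=\{\lambda(w_0-a):a\in A,\ 0\le\lambda\le32/t_0^2\}.$$

If $(t,w)$ is close enough to $(t_0,w_0)$, then all the points $(w-a)/(ut)$, with $a\in A$ and $u\ge t/8$, lie within $1/56$ of $Q$. So there is one number $\sigma\ge0$ such that, for all these $(t,w)$,

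$$\Big\|\nu(\tau)-\frac{w-a}{ut}\Big\|\ge\frac18\qquad\text{for all }\tau\ge\sigma,\ a\in A,\ u\ge t/8 .$$

For each $(t,w)$, the numbers $\sigma$ with this property form a half-line. We have just found locally constant selections of these half-lines, so there is a continuous selection $\sigma(t,w)$. Take $g(t,w):=t\,\nu(\sigma(t,w))$. □

Finally, for $b\in E$ and $r\ge0$ we consider the truncated cone

$$\mathcal C(b,r):=\{(t,z)\in\mathbb R\times E:\ 0\le t\le1,\ \|z-tb\|\le tr\}.$$

It is bounded, closed and convex, it contains the origin, and it has nonempty interior if $r>0$. It depends continuously on $(b,r)$ in the Hausdorff metric. We put $J:=\mathcal C(0,0)=[0,1]\times\{0\}$.

## 3 The proof of Theorem 1.1

After translating $\Gamma$ and multiplying the norm by a constant, we may assume that $0\in\Gamma$ and $\max_{x\in\Gamma}\|x\|=1$. Fix a continuous $\gamma:[0,1]\to\Gamma$ with $\gamma(0)=0$ and $\|\gamma(1)\|=1$. Put $A:=\overline{\operatorname{co}}\,\Gamma$ and $d(x):=d(x,\Gamma)$, and let $g$ be given by Lemma 2.4. We write $x$ for the strategy of player 1 and $(t,z)$ for that of player 2.

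**Step 1: the game.** The utilities are

$$p_1:=-\|x\|,\qquad p_2:=t\Big(\frac12-\|x\|\Big).$$

The constraint of player 2 is

$$F_2(x):=\mathcal C(x,\rho(x)),\qquad \rho(x):=2^{-12}\min\{d(x),d(x)^2\}.$$

For $t>0$, put $w:=z/t$ and

$$\theta:=\min\big\{1,\max\{0,\,2-d(w)/t\}\big\},\qquad \kappa(t,z):=\gamma(\theta),\qquad q(t,z):=g(t,w).$$

For $t\le0$, put $\kappa(t,z)=q(t,z):=0$. With $r(t,z):=\|(t,z)\|/48$, the constraint of player 1 is

$$F_1(t,z):=\operatorname{co}\big(\{\kappa\}\cup[A+q]_r\big).$$

The convex hull of a point and a bounded closed convex set is closed. So both constraints have bounded closed convex values. Assertions (ii) and (iv) are clear, and $F_1(0)=A$, $F_2(0)=J$.

The multifunction $F_2$ is Hausdorff continuous, and so is $F_1$ on $\{t>0\}$. Since $\kappa\in A$, the Hausdorff distance between $F_1(t,z)$ and $[A]_r$ is at most $\|q\|\le\max\{t,0\}$. Therefore $F_1$ is Hausdorff continuous at the remaining points too. This proves (iii). It also shows that both graphs are closed, so (H1)–(H4) hold.

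Moreover, $\kappa\in F_1(t,z)\cap A$ and $0\in F_2(x)\cap J$. It remains to prove the following statement, which gives both (H5) and the absence of equilibria:

$$\text{at each feasible point, } F_1\cap P_1\cap A\ne\emptyset\ \text{ or }\ F_2\cap P_2\cap J\neq\emptyset. \tag{2}$$

**Step 2: every feasible point with $t>0$ and $\|x\|\le1/2$ satisfies $d(w)\ge2t$.** Suppose that $d(w)<2t$. Feasibility for player 2 gives $t\le1$ and $\|w-x\|\le\rho(x)\le d(x)/2$. Hence

$$\tfrac12d(w)\le d(x)\le2d(w)<4t.$$

Also $\|w\|\le1+2t\le3$, so that $\|(t,z)\|\le 3t$. It follows that

$$\|w-x\|\le\frac{t^2}{256},\qquad r\le\frac t{16}. \tag{3}$$

Feasibility for player 1 gives

$$x=(1-u)\kappa+u(a+q+e)\qquad\text{with } u\in[0,1],\ a\in A,\ \|e\|\le r .$$

In particular, $\|x-\kappa\|\le4u$.

If $d(w)\le t$, then $\kappa=\gamma(1)$, and $\|x-\kappa\|\ge1/2\ge t/2$. If $d(w)>t$, then $\|x-\kappa\|\ge d(x)>t/2$, because $\kappa\in\Gamma$. In both cases $u\ge t/8$. Since $(1-u)\kappa+ua\in A$, we get from (3)

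$$d(w-uq,A)\le\|w-x\|+ur\le\frac{ut}{32}+\frac{ut}{16}<\frac{ut}8 ,$$

which contradicts (1).

**Step 3: proof of (2).** Let $(x,(t,z))$ be feasible. There are three cases.

(a) Let $t=0$. Then $z=0$ and $F_1(t,z)=A$. If $x\ne0$, player 1 gains by moving to $0\in A$. If $x=0$, player 2 gains by moving to $(1,0)\in J=F_2(0)$.

(b) Let $t>0$ and $\|x\|>1/2$. Then $p_2<0$, and player 2 gains by moving to the origin.

(c) Let $t>0$ and $\|x\|\le1/2$. By Step 2 we have $d(w)\ge2t$, so $0=\kappa\in F_1(t,z)\cap A$. Also $x\ne0$, since $x=0$ would force $w=0\in\Gamma$. Thus player 1 gains by moving to $0$.

This proves (2), and with it the theorem. □

## 4 The proof of Theorem 1.2

We suppose that there is no equilibrium, and construct a continuous self-map of a box without fixed points. The obstacle is that selections at exceptional points enlarge the box, and the larger box then needs new selections. We avoid this circle by making each such enlargement for one player only, in a region where the other players stay in compact sets chosen earlier.

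Put $F_i^\circ(z):=\operatorname{int}_{\operatorname{aff}(X_i)}F_i(z)$ for $z\notin S_i$, and $F_i^\circ(z):=\emptyset$ for $z\in S_i$. Proposition 2.2, applied on the open set $X_{-i}\setminus S_i$, shows that

$$\{z\in X_{-i}:y\in F_i^\circ(z)\}\ \text{ is open for every } y. \tag{4}$$

By convexity,

$$y\in F_i(z),\quad u\in F_i^\circ(z),\quad 0<\lambda\le1\quad\Longrightarrow\quad(1-\lambda)y+\lambda u\in F_i^\circ(z). \tag{5}$$

By (H2), $P_i$ has convex values and open graph in $X\times X_i$. Of course, $x_i\notin P_i(x)$. A *selection of $F_i$* will always mean a continuous selection on all of $X_{-i}$.

**Step 1: a box containing improvements.** Write $K^{(2)}:=\prod_iK_i^{(2)}$. A point $x\in\Delta\cap K^{(2)}$ is not an equilibrium. So Proposition 2.1 gives a player $i$ and a selection $\phi$ of $F_i$ with $\phi(x_{-i})\in P_i(x)$. This relation persists near $x$, hence finitely many selections serve all of $\Delta\cap K^{(2)}$.

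Let $K_i$ be the closed convex hull of $K_i^{(1)}$ and of the sets $\phi(K^{(2)}_{-i})$, where $\phi$ runs over the chosen selections of $F_i$. Then $K=\prod_iK_i$ is a box, and by (H5) every value of $F_i$ meets $K_i$. Moreover,

$$\text{for each } x\in\Delta \text{ there is } i \text{ with } F_i(x_{-i})\cap P_i(x)\cap K_i\ne\emptyset. \tag{6}$$

**Step 2: a finite cover of $K$.** Let $x\in K$. If $x\in\Delta$, choose $i$ and a selection $\phi$ of $F_i$ with $\phi(x_{-i})\in P_i(x)$. If $x\notin\Delta$, choose $i$ with $x_i\notin F_i(x_{-i})$, and any selection $\phi$ of $F_i$. In both cases $\phi(x_{-i})\ne x_i$.

By continuity, (H4) and compactness, we can therefore cover $K$ by finitely many open sets $\Omega_l$ with the following property. To each $l$ correspond a player $i=i_l$, a selection $\phi_l$ of $F_i$ and a convex open set $D_l\subseteq X_i$ such that, for all $x\in\Omega_l$,

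$$\phi_l(x_{-i})\in D_l,\qquad x_i\notin\overline{D_l},\qquad\text{and}\quad D_l\subseteq P_i(x)\ \text{ if } x\in\Delta. \tag{7}$$

For a box $L$, let $\Psi(L)$ be the box with factors

$$\Psi(L)_i:=\overline{\operatorname{co}}\Big(L_i\cup\bigcup_{l:\,i_l=i}\phi_l(L_{-i})\Big).$$

The maps $\phi_l$ are continuous and $L$ is compact. Hence for each $\delta>0$ there is $\eta>0$ such that every box $L'\subseteq[L]_\eta$ satisfies $\Psi(L')\subseteq[\Psi(L)]_\delta$.

**Step 3: interior points for all regular parameters.** We construct a box $L$ with $K\subseteq L\subseteq\bigcup_l\Omega_l$ such that, for $M:=\Psi(L)$ and each $i$,

$$F_i^\circ(z)\cap L_i\ne\emptyset\qquad\text{for all } z\in M_{-i}\setminus S_i. \tag{8}$$

The construction iterates a device from [7], whose method comes from [8]: interior points are pulled towards $K_i$ by means of (5).

Put $L^0:=K$, and choose $\eta_0>0$ with $[K]_{\eta_0}\subseteq\bigcup_l\Omega_l$. Suppose that a box $L^n\supseteq K$ and a number $\eta_n>0$ are given. The sets

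$$Z_i^n:=\{z\in\Psi(L^n)_{-i}:d(z,S_i)\ge2^{-n}\}$$

are compact. By (4), there are finite sets $U_i^n\subseteq X_i$ and $\delta_n\in\,]0,2^{-n}]$ such that $F_i^\circ(z)$ meets $U_i^n$ for all $z\in[Z_i^n]_{\delta_n}$.

Choose $\eta_{n+1}\in\,]0,\eta_n/2]$ so that every box $L'\subseteq[L^n]_{2\eta_{n+1}}$ satisfies $\Psi(L')\subseteq[\Psi(L^n)]_{\delta_n}$. Then choose $\lambda_n\in\,]0,1]$ so small that, for every $i$,

$$L_i^{n+1}:=\overline{\operatorname{co}}\Big(L_i^n\cup\big((1-\lambda_n)K_i+\lambda_nU_i^n\big)\Big)\subseteq[L_i^n]_{\eta_{n+1}} .$$

Let $L_i$ be the closure of $\bigcup_nL_i^n$. Then $L\subseteq[L^n]_{2\eta_{n+1}}$ for all $n$. So $L$ is closed and totally bounded, hence a box, and $L\subseteq[K]_{\eta_0}$.

To check (8), let $z\in M_{-i}\setminus S_i$, and take $n$ with $d(z,S_i)\ge2^{1-n}$. Some point of $\Psi(L^n)_{-i}$ lies within $\delta_n$ of $z$, and this point belongs to $Z_i^n$. Thus there is $u\in F_i^\circ(z)\cap U_i^n$. For any $k\in F_i(z)\cap K_i$, the point $(1-\lambda_n)k+\lambda_nu$ lies in $F_i^\circ(z)\cap L_i$.

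**Step 4: points exceptional for two players.** Let $T$ be the closed set of all $x\in X$ such that $x_{-i}\in S_i$ for at least two indices $i$. For $i\ne j$, a point is determined by $x_{-i}$ and $x_{-j}$. So the set $\{x:x_{-i}\in S_i,\ x_{-j}\in S_j\}$ contains no continuum. Consequently, neither does $T\cap M$.

Apply Lemma 2.3 to $Z=T\cap M$, $Z_0=T\cap L$ and the cover $\{\Omega_l\}$. With the resulting $Z_\alpha$ and $r$, put

$$B_\alpha:=[Z_\alpha]_{r/2},\qquad O_\alpha:=\{x\in X:d(x,Z_\alpha)<r\}.$$

For each $\alpha$, fix $l$ with $\overline{O_\alpha}\subseteq\Omega_l$, and write $i_\alpha,\phi_\alpha,D_\alpha$ for $i_l,\phi_l,D_l$. Define

$$\Lambda_i(x):=\begin{cases}M_i\cap D_\alpha&\text{if } x\in B_\alpha \text{ and } i_\alpha=i,\\ M_i&\text{if } x\in O_\alpha\setminus B_\alpha \text{ and } i_\alpha=i,\\ L_i&\text{otherwise.}\end{cases}$$

These sets are convex. They are nonempty, because $\phi_\alpha(x_{-i})\in M_i\cap D_\alpha$ for $x\in Z_\alpha\cap L$ and $i=i_\alpha$. Since $B_\alpha$ is closed and $O_\alpha$ is open, $\Lambda_i$ is *locally increasing*: $\Lambda_i(x)\subseteq\Lambda_i(x')$ for all $x'$ near $x$.

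For $\varepsilon>0$, let $A_j(\varepsilon)$ be the closure of $\{x\in X:d(x_j,\Lambda_j(x))\le\varepsilon\}$, and put

$$A_j:=\bigcap_{\varepsilon>0}A_j(\varepsilon),\qquad Y(\varepsilon):=\bigcap_{j\in I}A_j(\varepsilon),\qquad Y:=\bigcap_{j\in I}A_j .$$

The closed sets $Y(\varepsilon)$ are nested, and $Y(\varepsilon)\subseteq[M]_\varepsilon$. Hence $Y$ is compact, and

$$\text{if } x^n\in Y(\varepsilon_n) \text{ and } \varepsilon_n\to0, \text{ then } (x^n) \text{ has a cluster point in } Y. \tag{9}$$

If $x\in A_j$, then $x_j\in M_j$. Moreover, in this case

$$x_j\in L_j\quad\text{unless } x\in\overline{O_\alpha} \text{ for some } \alpha \text{ with } i_\alpha=j. \tag{10}$$

We also need the sets

$$R_j:=\{x:F_j^\circ(x_{-j})\cap\Lambda_j(x)\ne\emptyset\},\qquad Q_j:=\{x:F_j^\circ(x_{-j})\cap\Lambda_j(x)\cap P_j(x)\ne\emptyset\}.$$

They are open, by (4) and because $\Lambda_j$ is locally increasing. We prove three facts.

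(a) *$Y\cap T=\emptyset$.*

Let $x\in Y\cap T$, so that $x\in T\cap M$. If $x$ lay in no $\overline{O_\alpha}$, then (10) would give $x\in T\cap L\subseteq\bigcup_\alpha Z_\alpha$, which is absurd. So $x\in\overline{O_\alpha}\cap T\cap M=Z_\alpha$ for some $\alpha$. For $i=i_\alpha$, the values of $\Lambda_i$ near $x$ lie in $D_\alpha$. Since $x\in A_i$, we get $x_i\in\overline{D_\alpha}$, contrary to (7).

(b) *If $x\in A_j$ for all $j\ne i$, then $F_i(x_{-i})\cap\Lambda_i(x)\ne\emptyset$. If also $x_{-i}\notin S_i$, then $x\in R_i$.*

We have $x_{-i}\in M_{-i}$. When $\Lambda_i(x)\supseteq L_i$, the assertions follow from $K_i\subseteq L_i$ and (8). Otherwise $x\in B_\alpha$ with $i_\alpha=i$. The sets $\overline{O_\alpha}$ are disjoint, so (10) gives $x_{-i}\in L_{-i}$. Therefore

$$\phi_\alpha(x_{-i})\in F_i(x_{-i})\cap M_i\cap D_\alpha .$$

If $x_{-i}\notin S_i$, move this point slightly towards a point given by (8), and use (5).

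(c) *If $x\in\Delta$ and $F_j(x_{-j})\cap\Lambda_j(x)\ne\emptyset$ for all $j$, then $F_j(x_{-j})\cap\Lambda_j(x)\cap P_j(x)\ne\emptyset$ for some $j$. If $x\in R_j$ for this $j$, then $x\in Q_j$.*

If $x\in B_\alpha$, take $j=i_\alpha$ and use (7). If $x$ lies in no $B_\alpha$, then $\Lambda_j(x)\supseteq K_j$ for all $j$, and (6) applies. The last assertion follows from (5), since $\Lambda_j(x)$ is convex and $P_j(x)$ is open.

In particular, the open set $G:=(X\setminus\Delta)\cup\bigcup_jQ_j$ satisfies

$$\bigcap_{j\in I}R_j\subseteq G. \tag{11}$$

**Step 5: points exceptional for one player.** By (a) and (9), there is $\varepsilon_0>0$ such that

$$\text{each } x\in Y(\varepsilon_0) \text{ satisfies } d(x_{-i},S_i)\le\varepsilon_0 \text{ for at most one } i. \tag{12}$$

Fix $i$ and $c\in S_i\cap M_{-i}$. For a selection $\psi$ of $F_i$, consider the following conditions on $x\in X$:

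$$x\in\bigcap_{j\ne i}R_j,\qquad\psi(c)\in\Lambda_i(x),\qquad\text{and}\quad \psi(x_{-i})\in P_i(x)\ \text{ if } x\notin G. \tag{13}$$

For fixed $\psi$, they define an open set.

Every $x\in Y$ with $x_{-i}=c$ satisfies (13) for some $\psi$. Indeed, (a) and (b) give $x\in R_j$ for $j\ne i$, as well as a point $y\in F_i(c)\cap\Lambda_i(x)$. If $x\notin G$, the index provided by (c) must be $i$, so we can take $y\in P_i(x)$. Now choose $\psi$ with $\psi(c)=y$.

By compactness, a finite family $\Phi_c$ of selections serves all these points $x$. By (9), there is $\varepsilon_c\in\,]0,\varepsilon_0]$ such that

$$\text{each } x\in Y(\varepsilon_c) \text{ with } \|x_{-i}-c\|\le\varepsilon_c \text{ satisfies (13) for some } \psi\in\Phi_c. \tag{14}$$

(If no point of $Y$ has $x_{-i}=c$, then $\Phi_c=\emptyset$ and (14) is vacuous for small $\varepsilon_c$.)

Now apply Lemma 2.3 with $Z=Z_0=S_i\cap M_{-i}$. We obtain finitely many open sets $W\subseteq X_{-i}$ which cover $S_i\cap M_{-i}$ and have pairwise disjoint closures. Each $W$ has an associated point $c\in S_i\cap M_{-i}$ such that

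$$\|z-c\|<\varepsilon_c\quad\text{and}\quad\|\psi(z)-\psi(c)\|<\varepsilon_c\qquad\text{for all } z\in\overline W,\ \psi\in\Phi_c. \tag{15}$$

We call $\{x:x_{-i}\in\overline W\}$ a *cylinder of player $i$*. Since the closures are disjoint, the boundary of $W$ misses $S_i\cap M_{-i}$.

Let $\rho_i$ be equal to $\varepsilon_c$ on each $W$, and to $0$ elsewhere in $X_{-i}$. Let $C_i$ be the closed convex hull of $M_i$ and of the finitely many sets $\psi(M_{-i})$, where $\psi\in\Phi_c$ and $c$ is an associated point. Doing this for each $i$ gives a box $C$. For $x\in C$, put

$$\Lambda_i^*(x):=\{y\in C_i:\|y-y'\|\le\rho_i(x_{-i})\text{ for some } y'\in\Lambda_i(x)\}.$$

These sets are convex and contain $\Lambda_i(x)$, and $\Lambda_i^*$ is locally increasing. Let $Y^*$ be the closure of

$$\{x\in C:x_i\in\Lambda_i^*(x)\text{ for all } i\}.$$

**Step 6: local moves.** Let $x\in Y^*$. A *local move* of player $j$ at $x$ is a continuous map $h:U\to\Lambda_j^*(x)$, defined on a neighborhood $U$ of $x$ in $C$, such that

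$$h(x')\in F_j(x'_{-j})\qquad\text{for all } x'\in U\cap Y^*.$$

It is *improving* if $h(x)\in P_j(x)$. We claim that every player has a local move at $x$, and that some player has an improving one if $x\in\Delta$.

By (4), player $j$ has a constant local move if $x\in R_j$, and a constant improving one if $x\in Q_j$. In view of (11), the claim holds whenever $x\in\bigcap_jR_j$.

If $x$ lies in no cylinder of player $j$, then $\rho_j$ vanishes near $x_{-j}$, so $x\in A_j$. If $x$ lies in a cylinder of player $j$, with associated point $c$, then $\rho_j\le\varepsilon_c$ near $x_{-j}$, so $x\in A_j(\varepsilon_c)$. Thus $x\in Y(\varepsilon_0)$. By (12) and (15), $x$ lies in at most one cylinder.

Suppose that it lies in none. Then $x\in Y$ and $x_{-j}\in M_{-j}\setminus S_j$ for all $j$. By (b), $x\in\bigcap_jR_j$, and the claim holds.

Suppose instead that $x$ lies in the cylinder of player $i$ given by $W$ and $c$. Then $x\in A_j$ for all $j\ne i$, so $x_{-i}\in M_{-i}$. Also $x\in Y(\varepsilon_c)$, so (13) holds for some $\psi\in\Phi_c$. If $x_{-i}$ is a boundary point of $W$, then $x_{-i}\notin S_i$, and (b) gives $x\in R_i$. Hence $x\in\bigcap_jR_j$ again.

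There remains the case $x_{-i}\in W$. Let $\pi:X_{-i}\to M_{-i}$ be a continuous retraction, and put

$$h(x'):=\psi(\pi(x'_{-i}))\qquad\text{on}\quad U:=\{x'\in C:x'_{-i}\in W,\ \pi(x'_{-i})\in W\}.$$

The set $U$ is a neighborhood of $x$. By (13), (15) and the definition of $C_i$, the values of $h$ lie in $\Lambda_i^*(x)$. A point $x'\in U\cap Y^*$ lies in the same cylinder as $x$, so it also satisfies $x'_{-i}\in M_{-i}$. Therefore $h(x')=\psi(x'_{-i})\in F_i(x'_{-i})$, and $h$ is a local move of player $i$.

The other players have local moves by (13). If $x\in\Delta\cap G$, then $x$ lies in some $Q_j$. If $x\notin G$, then $h$ is improving by (13). The claim is proved.

**Step 7: conclusion.** An improving local move at $x$ is also an improving local move at all nearby points of $Y^*$. So, for each $j$, the points of $Y^*\cap\Delta$ at which player $j$ has one form a relatively open set. By Step 6, these sets cover the compact set $Y^*\cap\Delta$. Shrink them to a closed cover $\Theta_1,\dots,\Theta_N$, and define

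$$\Xi_j(x):=\begin{cases}\Lambda_j^*(x)&\text{if } x\in C\setminus Y^*,\\ \Lambda_j^*(x)\cap F_j(x_{-j})&\text{if } x\in Y^*\setminus\Theta_j,\\ \Lambda_j^*(x)\cap F_j(x_{-j})\cap P_j(x)&\text{if } x\in\Theta_j.\end{cases}$$

The multifunction $\Xi_j$ has convex values. Since $Y^*$ and $\Theta_j$ are closed and $\Lambda_j^*$ is locally increasing, it has a continuous selection near each point of $C$. In the three cases one takes, respectively, a constant, a local move and an improving local move. Hence $\Xi_j$ has a continuous selection $f_j:C\to C_j$.

Let $x$ be a fixed point of $(f_1,\dots,f_N):C\to C$. Since $x_j\in\Lambda_j^*(x)$ for all $j$, we have $x\in Y^*$. Then $x_j\in F_j(x_{-j})$ for all $j$, so $x\in\Delta$. Thus $x\in\Theta_j$ for some $j$, and $x_j\in P_j(x)$, which is impossible. □

*Proof of Corollary 1.3* If (b) holds, neither set contains a continuum, and Theorem 1.2 gives (a). If (b) fails, we may assume by symmetry that $S_2$ contains an arc $\Gamma$. Take the game of Theorem 1.1 with $E=H$. Identify $\mathbb R\times H$ with $H$ through an affine homeomorphism sending the origin to a point of $S_1$. The resulting game violates (a). □

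## 5 Final remarks

**(a)** When the arc is a segment, there is also a zero-sum example, with the utilities of matching pennies. Let $X_1=X_2=\mathbb R\times E$, with strategies $(s,y)$ and $(t,z)$. Every infinite-dimensional Banach space has this form up to isomorphism. Take $g$ from Lemma 2.4 with $A=\{0\}$, define $q$ from $g$ as in Sect. 3, and put

$$F_1(t,z):=\mathcal C\Big(q(t,z),\frac{\|(t,z)\|}{100}\Big),\qquad F_2(s,y):=\mathcal C\Big(y,\frac{d((s,y),J)}{100}\Big),$$

$$p_1=-p_2:=s+t-2st .$$

Both constraints are Hausdorff continuous, and their values contain the origin. These values have nonempty interior outside $\{0\}$ and outside $J$, respectively.

Consider a feasible point with $t>0$, and put $w:=z/t$ and $m:=\max\{1,\|w\|\}$. Then

$$\|y-sq\|\le\frac{tm}{100},\qquad\|w-y\|\le\frac{\|y\|}{100}.$$

Since $\|q\|\le t\le1$, these give $m\le2$ and $\|y\|\le2t$. Hence $\|w-sq\|\le t/25$, and (1) forces $s<1/3$. So player 2 gains $t(1-2s)>0$ by moving to the origin.

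At a feasible point with $t=0$, both constraint values equal $J$. By moving to $(1,0)$, player 1 gains $1-s$ and player 2 gains $2s-1$. One of these numbers is at least $1/3$.

Thus (H1)–(H5) hold with all four compact sets equal to $J$, and there is no equilibrium. In fact, at every feasible point some player can gain at least $2/15$. For $t\ge2/5$, this follows from $t(1-2s)\ge t/3$. For $0<t\le2/5$, player 1 gains $(1-s)(1-2t)\ge2/15$ by moving to $(1,q)$.

**(b)** Theorem 1.2 depends on the fact that $F_i$ does not involve $x_i$. Regard the multifunction $F_1$ of (a) as acting from $\mathbb R\times E$ into itself. It is Hausdorff continuous, all its values meet $J$, and only $F_1(0)$ has empty interior.

A fixed point with $t>0$ would satisfy $\|w-q\|\le tm/100$, and hence $m\le2$ and $\|w-q\|\le t/50$. This contradicts (1) for $u=1$. So the origin is the only fixed point, and it does not maximize the first coordinate over $F_1(0)=J$. The corresponding quasi-variational inequality, whose operator is constant, has no solution.

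**(c)** Two questions are raised in [7, Sect. 4(c)]. One is whether the sets $K_i^{(1)}$ must be finite-dimensional. In Banach spaces they need not be, by Theorem 1.2 with $S_i=\emptyset$. The other is whether lower semicontinuity can replace Hausdorff lower semicontinuity. Theorem 1.2 allows this, in Banach spaces, on closed sets containing no continuum. Our examples are Hausdorff continuous, so they do not bear on the rest of that question.

**(d)** The proof of Theorem 1.2 uses completeness, and we make no claim for incomplete spaces. Our two theorems also leave undecided the closed sets which contain a continuum but no arc, such as a pseudo-arc. This is the reason for the extra assumption in Corollary 1.3.
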